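# A Short Proof of the Price of Anarchy of Multi-Item Demand First-Price Autobidding Auctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a sponsored shopping auction, an advertiser may own several ads and win several slots, and she bids by scaling all her valuations by one multiplier. Galgana, Golrezaei, and Teng determined the price of anarchy of the generalized first-price (GFP) mechanism in this model, when quasi-linear (QL) advertisers compete with value maximizers (VM) whose return-on-investment constraint holds in expectation. It equals $0.4569\ldots$ for coarse correlated equilibria and $1-1/e$ for pure Nash equilibria.

We give a short, self-contained proof of both equalities. The two welfare guarantees follow from one inequality, obtained by raising a common floor under the multipliers and differentiating revenue. The first constant appears directly as $a/(1+a)$, where $\ln\frac1{1-a}=1+a$. We prove its tightness with a new one-parameter example in which each advertiser has a single ad. Unit-demand therefore does not improve the guarantee for coarse correlated equilibria.

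**Key words:** autobidding; first-price auctions; position auctions; price of anarchy

## 1. Introduction

Consider a retailer who wants several products to appear in the sponsored row of a shopping page. Under autobidding, the platform estimates the value of a click on each product, and a single multiplier turns these estimates into bids. Changing the multiplier moves all of the retailer's ads at once. This complicates welfare analysis, because she cannot contest one slot while leaving her other bids alone.

Galgana et al. (2026) overcame this difficulty and found the exact worst-case welfare of GFP. Their proof combines two allocation inequalities, a two-variable minimization, and a discretized construction with several limits. This raises the question that we address.

*Is there a direct argument for the exact welfare guarantees of GFP?*

**Model overview.** There are $N$ advertisers and $M$ slots with nonincreasing click-through rates (CTRs). Ads are ranked by bid, and each pays its own bid per click.

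- (i) *Multi-item demand.* An advertiser may have many ads, all governed by one multiplier.
- (ii) *Mixed objectives.* A QL advertiser cares about value net of payment. A VM advertiser cares about value alone, under the return-on-investment (ROI) constraint that expected payment not exceed expected value.

### 1.1. Contributions

We reprove Theorem 1 of Galgana et al. (2026) in full. That is, we prove matching lower and upper bounds on the price of anarchy (PoA), both for coarse correlated equilibria (CCE) and for pure Nash equilibria (PNE). The proof uses no outside result. Table 1 compares the two arguments.

**Table 1. The two proofs.**

| Step | Galgana et al. (2026) | This paper |
|---|---|---|
| Allocation inequalities | Two; the second pairs omitted ads with bids in every prefix of the slots | One (Lemma 1) |
| CCE lower bound | Targets that depend on type, two revenue bounds, and a two-variable minimization | One target and one inequality per advertiser |
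| PNE lower bound | The second inequality and a three-part decomposition of value | Lemma 1 with another target |
| CCE upper bound | Many ads per advertiser, exact ROI balance, a rounded grid, and iterated limits | One ad per advertiser and one parameter |
| PNE upper bound | Harmonic example | The same example, with two advertisers |

### 1.2. Relationship to Prior Work and Technical Contributions

The idea of raising multipliers while tracking revenue is due to Galgana et al. (2026). Our Lemma 1 is the common-target case of an inequality inside the proof of their Lemma EC.1(i). We derive it by moving all multipliers together. The main savings come from three further observations.

First, one target serves both types of advertisers, which removes the minimization. Second, at a PNE a VM advertiser satisfies the QL incentive inequality for the raises that matter, which removes the second allocation inequality. Third, in the CCE example, a rare event in which VM advertisers bid their valuations deters their deviations. The top slot can then carry a continuous random price, so neither a grid nor an exactly binding ROI constraint is needed.

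### 1.3. Extensions

Our example shows that the CCE PoA is still $0.4569\ldots$ under unit-demand (Corollary 1). Galgana et al. (2026) also show, in a separate proposition, that this constant is tight for correlated equilibria under multi-item demand. We give a shorter version of that construction too (Proposition 1). The main theorem uses neither extension.

### 1.4. Organization

Section 2 reviews related work and Section 3 states the model. Section 4 contains the entire proof of the main theorem. Section 5 gives the extensions, and Section 6 concludes. The e-companion compares two formulas for the constant and proves Proposition 1.

## 2. Related Work

### 2.1. Closest Related Work

The sponsored shopping model comes from Dütting et al. (2026), who study generalized second-price and VCG payments. For GFP, we know of no proof of the theorem other than that of Galgana et al. (2026).

The constant $0.4569\ldots$ first arose for simultaneous first-price auctions with a separate bid on each item (Deng et al. 2024). That paper also contains the idea of a VM bidder who spends the surplus from a cheap win to keep a rival from another item. Colini-Baldeschi et al. (2026) extend the guarantee to CCE by balancing smoothness parameters across types, and they express the constant through the Lambert function. Our equation for $a$ is equivalent to their formula.

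Kroll et al. (2026, Theorem C.1) obtain both constants from examples for simultaneous first-price auctions with uniform multipliers, with and without budgets. They use the same harmonic valuations as the PNE example.

### 2.2. First-Price and Position Auctions

Bounding the value of a shaded bid by equilibrium utility, and then integrating, is a standard step (Syrgkanis and Tardos 2013, Hartline et al. 2014). Lemma 1 plays the role of revenue covering in the latter paper. Price distributions that leave a first-price bidder indifferent among her bids are also standard; see Feldman et al. (2016). Finally, we rule out randomized VM deviations by averaging a linear inequality in value and payment, as do Galgana et al. (2026, Lemma EC.3).

## 3. Model

### 3.1. Sponsored Shopping Auction Model

The CTRs are $1=c_1\ge\dots\ge c_M\ge0$, and $c_m=0$ for $m>M$. Advertiser $n$ has valuations $v_{n,1}\ge\dots\ge v_{n,M}\ge0$. She picks a multiplier $\alpha_n\in[0,\infty)$, and her $j$th ad bids $\alpha_nv_{n,j}$. Ads are ranked by decreasing bid, and a fixed priority order settles ties.

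Let $r_{n,j}$ be the rank of that ad at the profile $\alpha$. Under GFP, her value, payment, and utility are
$$V_n(\alpha)=\sum_jc_{r_{n,j}}v_{n,j},\qquad P_n(\alpha)=\alpha_nV_n(\alpha),\qquad u_n(\alpha)=(1-\alpha_n)V_n(\alpha).$$
Write $v_{(m)}$ and $b_{(m)}(\alpha)$ for the $m$th largest valuation and bid. Welfare, optimal welfare, and revenue are
$$\mathrm{Wel}(\alpha)=\sum_nV_n(\alpha),\qquad \mathrm{OPT}=\sum_{m=1}^Mc_mv_{(m)},\qquad \mathrm{Rev}(\alpha)=\sum_nP_n(\alpha)=\sum_{m=1}^Mc_mb_{(m)}(\alpha).$$

### 3.2. Equilibria and the Price of Anarchy

Each advertiser is QL or VM. We write $(s,\alpha_{-n})$ for the profile in which advertiser $n$ switches to multiplier $s$. A *randomized deviation* draws $s$ independently of $\alpha$. It is *feasible* if $\mathbb E[P_n(s,\alpha_{-n})]\le\mathbb E[V_n(s,\alpha_{-n})]$. In particular, every fixed $s\le1$ is feasible.

**Definition 1 (Equilibrium).** A distribution of $\alpha$ is a CCE if both conditions below hold.

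- (i) Each QL advertiser has $\mathbb E[u_n(s,\alpha_{-n})]\le\mathbb E[u_n(\alpha)]$ for all $s\ge0$.
- (ii) Each VM advertiser has $\mathbb E[P_n(\alpha)]\le\mathbb E[V_n(\alpha)]$, and no feasible randomized deviation raises her expected value.

A PNE is a CCE concentrated on one profile.

In a CCE every advertiser has nonnegative expected utility, by (i) with $s=1$ or by (ii). Expected payments are therefore finite.

**Definition 2 (Price of anarchy).** For an equilibrium class $\mathcal E$, $\mathrm{PoA}_{\mathcal E}(\mathrm{GFP})$ is the infimum of $\mathbb E[\mathrm{Wel}]/\mathrm{OPT}$ over all instances with $\mathrm{OPT}>0$ and all their equilibria in $\mathcal E$.

As in Galgana et al. (2026), the priority order is part of the instance. In our examples, advertisers have priority in the order listed, and ads that we do not mention have valuation $0$.

## 4. Results

The function $\ln\frac1{1-x}-1-x$ increases strictly from $-1$ to $\infty$ on $[0,1)$. Let $a\approx0.8414$ be its zero, so that
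$$\int_0^a\frac{ds}{1-s}=1+a.\tag{1}$$

**Theorem 1 (Galgana et al. 2026).** $\mathrm{PoA}_{\mathrm{CCE}}(\mathrm{GFP})=\dfrac a{1+a}=0.4569\ldots$ *and* $\mathrm{PoA}_{\mathrm{PNE}}(\mathrm{GFP})=1-\dfrac1e$.

Galgana et al. define the first constant as a minimum. EC.1 checks that the two expressions agree exactly.

**Proof Overview.** Put a floor under all multipliers and raise it from $0$ to a *target* $\tau$. Revenue ends at $\tau\,\mathrm{OPT}$ or more. Along the way, its growth rate is bounded by the values of unilateral deviations, which the equilibrium conditions control. The targets $a$ and $1-1/e$ give the two lower bounds, and two examples match them.

### 4.1. Raising a Common Floor

**Lemma 1.** *For every profile $\alpha$ and every $\tau>0$,*
$$\tau\,\mathrm{OPT}\le\mathrm{Rev}(\alpha)+\int_0^\tau\sum_{n:\,\alpha_n<s}V_n(s,\alpha_{-n})\,ds.$$

*Proof.* Let $\alpha^s$ be the profile with multipliers $\max\{\alpha_n,s\}$, and let
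$$R(s)=\mathrm{Rev}(\alpha^s)=\sum_mc_mb_{(m)}(\alpha^s)=\sum_n\max\{\alpha_n,s\}\,V_n(\alpha^s).$$
Then $R(0)=\mathrm{Rev}(\alpha)$. The first sum shows that $R$ is continuous. It also gives $R(\tau)\ge\tau\,\mathrm{OPT}$, since at $\alpha^\tau$ every ad bids at least $\tau$ times its valuation.

Each bid is piecewise linear in $s$, with at most two pieces. So finitely many points cut $(0,\tau)$ into open intervals on which the ranking and the set $\{n:\alpha_n<s\}$ are constant. On these intervals the second sum gives
$$R'(s)=\sum_{n:\,\alpha_n<s}V_n(\alpha^s)\le\sum_{n:\,\alpha_n<s}V_n(s,\alpha_{-n}).$$
The inequality holds because such an advertiser has the same bids at both profiles, while her rivals bid weakly more at $\alpha^s$. Integrating proves the lemma. $\square$

### 4.2. CCE Lower Bound

Fix a CCE, and let $\bar V_n$ and $\bar P_n$ be advertiser $n$'s expected value and payment. We claim that every advertiser satisfies
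$$\bar P_n+\int_0^a\mathbb E[V_n(s,\alpha_{-n})]\,ds\le(1+a)\bar V_n.\tag{2}$$

- If she is VM, then $\bar P_n\le\bar V_n$. Each $s\le a$ is a feasible deviation, so the integral is at most $a\bar V_n$.
- If she is QL, then $(1-s)\,\mathbb E[V_n(s,\alpha_{-n})]\le\bar V_n-\bar P_n$. By (1), the integral is at most $(1+a)(\bar V_n-\bar P_n)$, and (2) follows since $\bar P_n\ge0$.

Take expectations in Lemma 1 with $\tau=a$, extend its sum to all advertisers, and apply (2). This gives
$$a\,\mathrm{OPT}\le(1+a)\,\mathbb E[\mathrm{Wel}].$$

### 4.3. PNE Lower Bound

Fix a PNE $\alpha$. Whenever $\alpha_n<s<1$,
$$(1-s)V_n(s,\alpha_{-n})\le(1-\alpha_n)V_n(\alpha)=u_n(\alpha).$$
For a QL advertiser this is the equilibrium condition. For a VM advertiser it holds factor by factor, since $s$ is a feasible deviation.

All utilities are nonnegative, so the integrand in Lemma 1 is at most $\sum_nu_n(\alpha)/(1-s)$. The target $\tau=1-1/e$ has $\int_0^\tau\frac{ds}{1-s}=1$. Hence
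$$(1-1/e)\,\mathrm{OPT}\le\mathrm{Rev}(\alpha)+\sum_nu_n(\alpha)=\mathrm{Wel}(\alpha).$$

### 4.4. CCE Upper Bound

In our example, many weak advertisers obtain low slots almost for free. They spend the surplus by taking turns to block a strong advertiser from the top slot.

**Instance.** Fix $\delta\in(0,1/10)$. Let $p\in[\delta,a]$ be a random price with
$$\Pr[p\le s]=\frac{1-a}{1-s}\quad(\delta\le s\le a),\qquad\text{and let}\quad K=\left\lceil\frac{\mathbb E[p]}{(1-2\delta)\,\delta^3}\right\rceil.$$
There is one slot with CTR $1$, and there are $K$ slots with CTR $\delta$. The $K+2$ advertisers have one ad each:

- a *strong* QL advertiser with valuation $1$;
- $K$ *weak* VM advertisers with valuation $\delta^2$;
- a *reserve* VM advertiser with valuation $\delta^3$.

We specify bids, which determine the multipliers. Independently draw the price $p$, a uniformly random weak advertiser called the *blocker*, and a level
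$$\ell=\begin{cases}\delta^2&\text{with probability }\delta,\\ \delta^3&\text{otherwise.}\end{cases}$$
The strong advertiser bids $\delta$, the blocker bids $p$, and everyone else bids $\ell$. The strong advertiser and the blocker then occupy the first two slots, and the other weak advertisers fill the rest. We check that this is a CCE.

**The reserve advertiser.** She receives and pays nothing. Her $K+1$ rivals bid at least $\delta^3$ and win ties, so she can obtain a slot only by paying more than its value to her. Every feasible deviation therefore has expected value $0$.

**The strong advertiser.** A bid $s\ge\delta$ ranks first if $p\le s$ and second otherwise. Its expected utility is
$$(1-s)\,\delta+(1-\delta)(1-s)\Pr[p\le s]\le(1-\delta)\,\delta+(1-\delta)(1-a),$$
with equality at $s=\delta$. A bid below $\delta$ never ranks first, so it earns at most $\delta<(1-\delta)(1-a)$. Thus bidding $\delta$ is optimal.

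**The weak advertisers.** Each always receives a slot, so her value is at least $\delta^3$. Her ROI constraint holds because her expected payment is at most
$$\mathbb E[p]/K+\delta\,\mathbb E[\ell]\le(1-2\delta)\,\delta^3+2\delta^4=\delta^3.$$

Let $W(s)$ be her expected value after deviating to multiplier $s$. If $s<1/\delta$, she ranks below the strong advertiser, so $W(s)\le\delta^3$. If $s<1$, she also receives no slot when $\ell=\delta^2$, so $W(s)\le(1-\delta)\,\delta^3$. In each of the ranges $s<1$, $1\le s<1/\delta$, and $s\ge1/\delta$, we therefore have
$$(1-\delta s)\,W(s)\le(1-\delta)\,\delta^3.\tag{3}$$
A feasible randomized deviation has $\mathbb E[sW(s)]\le\mathbb E[W(s)]$. Averaging (3) then gives $\mathbb E[W(s)]\le\delta^3$, so she cannot gain.

**Welfare.** The strong advertiser's expected value is $\delta+(1-\delta)\Pr[p=\delta]=1-a+\delta$. The weak advertisers receive at most $K\delta^3+\delta^2$ in total, and $\mathrm{OPT}=1+K\delta^3$. By (1), as $\delta\to0$,
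$$\mathbb E[p]=a-\int_\delta^a\frac{1-a}{1-s}\,ds\longrightarrow a-(1-a)(1+a)=a^2+a-1,$$
and $K\delta^3$ has the same limit. Hence
$$\frac{\mathbb E[\mathrm{Wel}]}{\mathrm{OPT}}\le\frac{1-a+K\delta^3+\delta+\delta^2}{1+K\delta^3}\longrightarrow\frac{a^2}{a^2+a}=\frac a{1+a}.$$

### 4.5. PNE Upper Bound

We use the example of Galgana et al. (2026), without its third advertiser. Fix an integer $k\ge1$ and take $M=\lceil ek\rceil$ slots with CTR $1$. A QL advertiser has $M$ ads of valuation $1$ and uses multiplier $0$. A VM advertiser has valuations $1-k/j$ for $j=k+1,\dots,M$ and uses multiplier $1$.

The VM advertiser places all these ads and pays exactly their value, so she satisfies ROI and cannot gain. The QL advertiser gets the other $k$ slots for free. To win $j>k$ slots she must displace the bid $1-k/j$. This requires a multiplier $s\ge1-k/j$ and yields utility $(1-s)j\le k$. Winning at most $k$ slots cannot yield more than $k$ either.

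The profile is thus a PNE with $\mathrm{OPT}=M$. As $k\to\infty$,
$$\frac{\mathrm{Wel}}{\mathrm{OPT}}=1-\frac kM\sum_{j=k+1}^M\frac1j\longrightarrow1-\frac1e.$$
This completes the proof of Theorem 1. $\square$

## 5. Extensions

### 5.1. Unit-Demand

An instance has *unit-demand* if each advertiser has at most one ad with positive valuation. This restriction raises the PNE PoA to $4/5$ (Galgana et al. 2026, Proposition 3). It has no such effect on CCE.

**Corollary 1.** *Over unit-demand instances with QL and VM advertisers, $\mathrm{PoA}_{\mathrm{CCE}}(\mathrm{GFP})=a/(1+a)$.*

*Proof.* Section 4.2 applies to every instance, and the instances in Section 4.4 have unit-demand. $\square$

### 5.2. Correlated Equilibria

A *correlated equilibrium* (CE) is defined as in Definition 1, except that the distribution of the deviation $s$ may depend on the advertiser's own $\alpha_n$. The following is the mixed-objective statement of Proposition EC.1 in Galgana et al. (2026), with no restriction on multipliers.

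**Proposition 1.** *With multi-item demand, $\mathrm{PoA}_{\mathrm{CE}}(\mathrm{GFP})=a/(1+a)$.*

**Proof Overview.** Every CE is a CCE, so only an example is needed. We keep the design of Galgana et al., in which a reserve advertiser makes every slot cost at least one. Harmonic valuations replace their rounded grid and leave a single limit. The proof is in EC.2.

## 6. Conclusion

Both welfare guarantees of GFP come from the growth of revenue under a rising floor. In the CCE argument with target $\tau$, a VM advertiser contributes the factor $1+\tau$ and a QL advertiser the factor $\ln\frac1{1-\tau}$. The constant $0.4569\ldots$ comes from the target at which the two factors agree.

**Open questions.** Our unit-demand example is verified only as a CCE, and our CE example needs many ads per advertiser. We leave open the PoA of correlated equilibria under unit-demand, as well as that of mixed Nash equilibria.

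## Electronic Companion

### EC.1. The Constant

Deng et al. (2024) and Galgana et al. (2026) write the constant as
$$\min_{0\le u\le1}\frac{1+u\ln u}{2-u+u\ln u},$$
where the denominator is positive. This minimum equals $a/(1+a)$. Indeed,
$$(1+a)(1+u\ln u)-a(2-u+u\ln u)=1-a+au+u\ln u$$
is convex in $u$. Its derivative vanishes at $u=e^{-(1+a)}=1-a$, and its value there is $0$. Numerically, $0.8414<a<0.8415$, so $0.45693<a/(1+a)<0.45697$.

### EC.2. Proof of Proposition 1

**Instance.** For an integer $J\ge2$, let
$$k=\lceil(1-a)J\rceil,\qquad K=J^2,\qquad L=J!,\qquad m=\sum_{j=k+1}^JL(1-k/j).$$
Let $H>1$ solve the linear equation
$$(K-1)(H-1)=(J-1)(H+m/J).\tag{4}$$
There are $M=K+1+m$ slots with CTR $1$, and the advertisers are as follows.

- A QL advertiser has one ad of valuation $S=kL+k+1$. For each $j=k+1,\dots,J$, she also has $L(1-k/j)$ ads of valuation $1/(1-k/j)$. She uses multiplier $1/S$.
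- Each of $K$ VM advertisers has one ad of valuation $H$ and $m$ ads of valuation $1/J$. One of them, chosen uniformly, uses multiplier $J$. The others use $1/H$.
- A reserve VM advertiser has $M$ ads of valuation $1$ and uses multiplier $1$.

Exactly $M$ ads other than the reserve advertiser's bid at least $1$, and they take the slots. The reserve advertiser can win only with a multiplier above $1$, so she cannot gain. When anyone else deviates, a bid below $1$ still wins nothing. The bounds below hold at every realized $\alpha_{-n}$, so they cover deviations that depend on $\alpha_n$.

**The QL advertiser.** Her utility is $S-1$. Multipliers below $1/S$ or above $1$ give at most $0$. For any other multiplier $s$, let $j\in\{k,\dots,J\}$ be largest with $1-k/j\le s$. Her value is at most $S+(j-k)L=jL+k+1$. If $j=k$, her utility is at most $(1-s)S\le S-1$. If $j>k$, it is at most $(k/j)(jL+k+1)\le S-1$.

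**The $K$ VM advertisers.** Each has expected value $H+m/(JK)$ and satisfies ROI by (4). At any multiplier $s$, her value $V$ and payment $P$ satisfy
$$K(H-1)(V-H)\le\frac mJ\,(P-V+H-1).\tag{5}$$
If $s<J$, then either $V=P=0$, or $V=H$ and $P\ge1$. Both cases satisfy (5). If $s\ge J$, then $P\ge JV$, so it suffices to take $P=JV$. The inequality is then affine in $V\in[0,H+m/J]$. It holds at the left endpoint, and (4) makes it an equality at the right endpoint.

Averaging (5) over a feasible deviation gives $\mathbb E[V]\le H+m/(JK)$. The distribution is therefore a CE.

**Welfare.** We have $\mathrm{Wel}=S+KH+m/J$. Allocating all QL ads and the $K$ ads of valuation $H$ shows that $\mathrm{OPT}\ge JL+KH$. As $J\to\infty$, we have $S/(JL)\to1-a$ and
$$\frac m{JL}=1-\frac kJ-\frac kJ\sum_{j=k+1}^J\frac1j\longrightarrow a^2+a-1.$$
By (4), $KH=\frac K{K-J}\bigl(K-1+(1-1/J)\,m\bigr)$, so $KH/(JL)$ has the same limit. Thus $\limsup\mathrm{Wel}/\mathrm{OPT}\le a^2/(a^2+a)=a/(1+a)$, and Section 4.2 gives the matching lower bound. $\square$
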